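\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Sharp large deviation estimates for Gaussian extrema under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all large deviation rate functions, at speed $\log n$, of the normalized maximum of $n$ centered jointly Gaussian variables with arbitrary correlations and positive variances, the largest being one. A large deviation principle always holds along subsequences, and it always gives an exact limit on every Borel subset of the closure of the domain of the rate function. The formula proved by Zapata for independent variables holds if and only if the expected maximum is asymptotic to $\sqrt{2\log n}$. We compute the rate function of every stationary Gaussian sequence without singular continuous spectrum. For unit variances, we also show that the classical Gumbel limit implies estimates with vanishing relative error, uniformly over the Borel subsets of the right tail.
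\end{abstract}

\section{Main results}

For each $n\ge2$, let $(X_{n,1},\dots,X_{n,n})$ be a centered Gaussian vector whose variances are positive, the largest being $1$, and let $M_n=\max_{i\le n}X_{n,i}$. The correlations are arbitrary and the covariance matrix may be singular. We call such a family an \emph{array}, and a \emph{standard array} if all variances equal $1$. Put
\[
a_n=\sqrt{2\log n},\qquad b_n=a_n-\frac{\log(\sqrt{2\pi}\,a_n)}{a_n}.
\]
For independent standard variables, the theory of Fisher and Tippett \cite{ft} and Gnedenko \cite{gnedenko} gives
\begin{equation}\label{eq:gumbel}
\PP\bigl(a_n(M_n-b_n)\le y\bigr)\longrightarrow\Lambda(y)=e^{-e^{-y}},\qquad y\in\RR.
\end{equation}
Berman \cite{berman} extended \eqref{eq:gumbel} to stationary sequences whose correlations satisfy $r_k\log k\to0$. Mittal and Ylvisaker \cite{my} found other limit laws when the correlations decay more slowly.

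A limit law gives no decay rate for rare events. To study these events, we use the normalization
\[
Z_n=\frac{M_n-b_n}{a_n/2}.
\]
For independent standard variables, Zapata \cite{zapata} proved that
\begin{equation}\label{eq:iid}
\lim_{n\to\infty}\frac{1}{\log n}\log\PP(Z_n\in A)=-\essinf_{x\in A}\Bigl(x+\frac{x^2}{4}\Bigr)
\end{equation}
for every Borel set $A\subset[0,\infty)$. Here and below, essential infima refer to Lebesgue measure and equal $+\infty$ on null sets. An ordinary large deviation principle \cite{dz} only gives bounds in terms of the interior and the closure of $A$. The proof of the sharper statement \eqref{eq:iid} in \cite{zapata} uses the explicit density of the maximum of independent variables.

In this note we remove independence and find every function that can take the place of $x+x^2/4$. Call $q\colon\RR\to\RR$ \emph{admissible} if
\begin{itemize}
\item[(Q1)] $q$ is convex and nondecreasing, and $q(z)/z\to1$ as $z\to+\infty$;
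\item[(Q2)] $q(\lambda z)\le\lambda q(z)$ for all $z\in\RR$ and $\lambda\ge1$;
\item[(Q3)] $q(z)/\sqrt{1+z^2}$ is nondecreasing on $[0,\infty)$.
\end{itemize}
For standard arrays one more condition appears:
\begin{itemize}
\item[(Q4)] $q(z)^2-z^2$ is nondecreasing on $[0,\infty)$.
\end{itemize}
For admissible $q$, and with $\inf\emptyset=+\infty$, define
\[
I_q(x)=\inf\Bigl\{z^2\colon q(z)=1+\frac x2\Bigr\},\qquad x_q=2(\inf q-1)=\inf\{x\colon I_q(x)<\infty\}.
\]
We say that $(Z_n)$ \emph{has profile} $q$ if
\begin{align}
\lim_{n\to\infty}\frac{1}{\log n}\log\PP(Z_n\in A)&=-\essinf_{x\in A}I_q(x)&&\text{for all Borel }A\subset[x_q,\infty),\label{eq:sharp}\\
\lim_{n\to\infty}\frac{1}{\log n}\log\PP(Z_n\le x)&=-\infty&&\text{for all }x<x_q.\label{eq:left}
\end{align}
When $x_q=-\infty$, \eqref{eq:sharp} covers all Borel subsets of $\RR$. Our main result is the following classification.

\begin{theorem}\label{thm:main}
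\begin{itemize}
\item[(a)] For any array, every subsequence has a further subsequence along which $(Z_n)$ has an admissible profile $q$. If the array is standard, $q$ satisfies (Q4).
\item[(b)] Conversely, every admissible $q$ is the profile, along the full sequence, of some array. If $q$ satisfies (Q4), the array can be chosen standard.
\item[(c)] Suppose that, for some array, $(Z_n)$ satisfies the ordinary large deviation principle on $\RR$ with speed $\log n$ and lower semicontinuous rate function $J$. Then $J=I_q$ for an admissible $q$, and \eqref{eq:sharp} and \eqref{eq:left} hold along the full sequence.
\end{itemize}
\end{theorem}

Write $z_+=\max\{z,0\}$. For $q(z)=\sqrt{1+z_+^2}$ we have $x_q=0$, and \eqref{eq:sharp} becomes \eqref{eq:iid}. This case also shows why \eqref{eq:sharp} is restricted to $[x_q,\infty)$: for independent standard variables $\PP(Z_n<0)\to1/e$, although $I_q=\infty$ on $(-\infty,0)$. Another admissible function is $q(z)=\max\{z,\frac12\sqrt{1+z_+^2}\}$. It violates (Q4), and its rate function is not convex.

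The second theorem gives the exact range of validity of \eqref{eq:iid}.

\begin{theorem}\label{thm:extremal}
For any array, the following are equivalent:
\begin{itemize}
\item[(i)] \eqref{eq:iid} holds for every Borel set $A\subset[0,\infty)$;
\item[(ii)] \eqref{eq:iid} holds for $A=[0,\infty)$;
\item[(iii)] $\EE M_n/\sqrt{2\log n}\to1$.
\end{itemize}
\end{theorem}

Fields satisfying (iii) are called extremal \cite{chatterjee}. They can be strongly correlated. An example is the two-dimensional discrete Gaussian free field \cite{bdg}, scaled to have largest variance one. There $n$ runs through the sizes of the boxes, which changes nothing in the proofs.

For a large class of stationary sequences we can identify the profile. It depends on only two numbers.

\begin{theorem}\label{thm:stationary}
Let $X_{n,k}=X_k$, where $(X_k)$ is a stationary centered Gaussian sequence with unit variance and spectral measure $\mu$ on $(-\pi,\pi]$. Assume that the Fourier coefficients of the continuous part of $\mu$ tend to zero, as they do when $\mu$ has no singular continuous part. Let $\rho$ be the total mass of the atoms of $\mu$, and put $\rho_0=\mu(\{0\})$ and $m=\sqrt{1-\rho}$. Then $(Z_n)$ has a profile $q$ along the full sequence and, with $u=1+x/2$,
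\[
I_q(x)=
\begin{cases}
(m-u)^2/\rho_0,& u<m,\\
(u-m)^2/\rho,& m\le u<1/m,\\
x+x^2/4,& u\ge1/m.
\end{cases}
\]
Here a positive number divided by zero is $+\infty$.
\end{theorem}

In particular, \eqref{eq:iid} holds whenever the correlations tend to zero, however slowly.

Formula \eqref{eq:iid} determines $\PP(Z_n\in A)$ for a fixed set $A$, up to a factor $n^{o(1)}$. Under \eqref{eq:gumbel}, our last theorem replaces this factor by $1+o(1)$ and allows $A$ to depend on $n$. Let $Z_n^*$ denote $Z_n$ in the case of independent standard variables, and set
\begin{align*}
\delta_n&=\sup_{x\in\RR}\bigl|\PP(Z_n\le x)-\PP(Z_n^*\le x)\bigr|,\\
p_n(x)&=(\log n)\,(4\pi\log n)^{x/4}\,n^{-x-x^2/4}\exp(-n^{-x}).
\end{align*}

\begin{theorem}\label{thm:exact}
There is an absolute constant $n_0$ such that, for every standard array, every $n\ge n_0$ and every Borel set $A\subset[0,\infty)$,
\begin{equation}\label{eq:relative}
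\bigl|\PP(Z_n\in A)-\PP(Z_n^*\in A)\bigr|\le6\sqrt{\delta_n}\;\PP(Z_n^*\in A).
\end{equation}
Moreover, a standard array satisfies \eqref{eq:gumbel} if and only if, for every fixed $K\ge0$,
\begin{equation}\label{eq:exact}
\PP(Z_n\in A)=(1+o(1))\int_Ap_n(x)\,dx
\end{equation}
uniformly over all Borel sets $A\subset[-K/\log n,\infty)$.
\end{theorem}

Thus \eqref{eq:exact} holds for every standard stationary sequence that satisfies Berman's condition.

\section{Proof of the main results}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, let $\bPhi=1-\Phi$, and let $\xi$ be a standard normal variable. We write $|B|$ for the Lebesgue measure of $B\subset\RR$. Recall that $e^{t^2/2}\bPhi(t)$ is decreasing. In particular, $\bPhi(a_nz)\le n^{-z^2}$ for $z\ge0$. By Mills' ratio, for $z>0$,
\begin{equation}\label{eq:mills}
\frac{y_n}{a_n}\to z\quad\Longleftrightarrow\quad\frac{\log\bPhi(y_n)}{\log n}\to-z^2.
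\end{equation}
Let $Y^*$ be the maximum of $N_n$ independent standard normal variables, where $N_n\to\infty$ and $\log N_n/\log n\to\alpha\in[0,1]$. Then
\begin{equation}\label{eq:iidlow}
\PP\bigl(Y^*\le(\sqrt\alpha-\varepsilon)a_n\bigr)=o(n^{-C})\qquad\text{for all }\varepsilon,C>0.
\end{equation}
Indeed, this probability equals $\Phi((\sqrt\alpha-\varepsilon)a_n)^{N_n}$. It is at most $n^{-\varepsilon^2N_n}$ if $\alpha=0$, and at most $\exp(-n^{\alpha-(\sqrt\alpha-\varepsilon)^2+o(1)})$ if $0<\varepsilon<\sqrt\alpha$.

Our main tool is the Ehrhard--Borell inequality \cite{ehrhard,borell}. Let $\gamma$ be the standard Gaussian measure on $\RR^n$. If $K,L$ are convex Borel sets of positive measure, and $\alpha,\beta>0$ satisfy $\alpha+\beta\ge1$ and $|\alpha-\beta|\le1$, then
\begin{equation}\label{eq:EB}
\Phi^{-1}\bigl(\gamma(\alpha K+\beta L)\bigr)\ge\alpha\,\Phi^{-1}(\gamma(K))+\beta\,\Phi^{-1}(\gamma(L)).
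\end{equation}
The choice $K=L$, $\alpha=\beta=\lambda/2$ gives a dilation inequality that goes back to Sudakov and Tsirelson:
\begin{equation}\label{eq:dilation}
\gamma(\lambda K)\ge\Phi\bigl(\lambda\,\Phi^{-1}(\gamma(K))\bigr),\qquad\lambda\ge1.
\end{equation}
For fixed $n$, we realize $X_{n,i}$ as the function $w\mapsto\langle v_i,w\rangle$ on $(\RR^n,\gamma)$, with $v_i\ne0$. Since $\PP(M_n\in B)\le\sum_i\PP(X_{n,i}\in B)$, the law of $M_n$ is absolutely continuous.

We begin with three lemmas that hold for each $n$.

\begin{lemma}\label{lem:quantile}
There is a strictly increasing convex function $q_n\colon\RR\to\RR$ such that
\begin{equation}\label{eq:qn}
\PP\bigl(M_n\le a_nq_n(z)\bigr)=\Phi(a_nz),\qquad z\in\RR.
\end{equation}
Hence $M_n$ has the law of $a_nq_n(\xi/a_n)$. The function $q_n$ is $1$-Lipschitz, it satisfies (Q2), and
\begin{equation}\label{eq:bounds}
z\le q_n(z)\le\sqrt{1+z_+^2}.
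\end{equation}
\end{lemma}

\begin{proof}
The sets $K_t=\{w\colon\max_i\langle v_i,w\rangle\le t\}$ are convex, and the function $F(t)=\gamma(K_t)=\PP(M_n\le t)$ is continuous. Since one coordinate has variance one, $F\le\Phi<1$. For $0<\theta<1$ we have $\theta K_s+(1-\theta)K_t\subset K_{\theta s+(1-\theta)t}$. By \eqref{eq:EB}, $g=\Phi^{-1}\circ F$ is therefore concave on the open interval $\{F>0\}$. It is also nondecreasing and maps this interval onto $\RR$, so it is strictly increasing. The function $q_n(z)=g^{-1}(a_nz)/a_n$ is then strictly increasing and convex, and it satisfies \eqref{eq:qn}.

Since $K_{\lambda t}=\lambda K_t$, \eqref{eq:dilation} gives $g(\lambda t)\ge\lambda g(t)$ for $\lambda\ge1$. With $t=a_nq_n(z)$, this is (Q2).

The lower bound in \eqref{eq:bounds} follows from $F\le\Phi$. For $z\ge0$, the union bound and the monotonicity of $e^{t^2/2}\bPhi(t)$ give
\[
\PP\bigl(M_n>a_n\sqrt{1+z^2}\bigr)\le n\,\bPhi\bigl(a_n\sqrt{1+z^2}\bigr)\le ne^{-a_n^2/2}\,\bPhi(a_nz)=\bPhi(a_nz).
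\]
This proves the upper bound for $z\ge0$, and monotonicity extends it to $z<0$. Finally, an increasing convex function satisfying \eqref{eq:bounds} has all its slopes in $[0,1]$.
\end{proof}

The next lemma goes in the opposite direction to the union bound. It is the source of (Q3).

\begin{lemma}\label{lem:reverse}
Let $t>0$, and define $s$ by $\PP(M_n>t)=n\bPhi(s)$. Then
\[
\PP(M_n>\lambda t)\ge n\,\bPhi(\lambda s)\qquad\text{for all }\lambda\ge1.
\]
\end{lemma}

\begin{proof}
Let $C_i$ be the set of $w$ such that $\langle v_i,w\rangle>\langle v_j,w\rangle$ for $j<i$ and $\langle v_i,w\rangle\ge\langle v_j,w\rangle$ for $j>i$. These sets are convex, are invariant under positive dilations, and partition $\RR^n$. Some of them may be empty. Put $L_i=C_i\cap\{\langle v_i,\cdot\rangle>t\}$. Then $L_i$ is convex, $\gamma(L_i)\le1/2$, and
\[
\PP(M_n>\lambda t)=\sum_{i=1}^n\gamma(\lambda L_i),\qquad\lambda\ge1.
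\]
Let $\chi(p)=\Phi(\lambda\Phi^{-1}(p))$, with $\chi(0)=0$. Its derivative $\lambda\exp\bigl(-\frac12(\lambda^2-1)\Phi^{-1}(p)^2\bigr)$ is nondecreasing on $(0,1/2]$, so $\chi$ is convex on $[0,1/2]$. By \eqref{eq:dilation} and Jensen's inequality,
\[
\sum_{i=1}^n\gamma(\lambda L_i)\ge\sum_{i=1}^n\chi(\gamma(L_i))\ge n\,\chi\Bigl(\frac1n\sum_{i=1}^n\gamma(L_i)\Bigr)=n\,\chi(\bPhi(s))=n\,\bPhi(\lambda s),
\]
as claimed.
\end{proof}

The following fact is due to Ylvisaker \cite{ylvisaker}; see also \cite{cck}. We include the short argument.

\begin{lemma}\label{lem:density}
For a standard array, $M_n$ has a density of the form $\phi(t)G_n(t)$, where $G_n\colon\RR\to[0,n]$ is nondecreasing.
\end{lemma}

\begin{proof}
Delete repeated coordinates, so that ties have probability zero. Let $r_{ij}$ be the correlations of the remaining ones. For fixed $i$, the vector $(X_{n,j}-r_{ij}X_{n,i})_j$ is independent of $X_{n,i}$. Splitting according to the index of the maximum, we obtain the density $\phi\,G_n$ with
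\[
G_n(t)=\sum_i\PP\bigl(X_{n,j}-r_{ij}X_{n,i}\le(1-r_{ij})t\ \text{ for all }j\ne i\bigr).
\]
Each term is nondecreasing in $t$, because $r_{ij}\le1$.
\end{proof}

We now let $n\to\infty$. By a \emph{limit point} of $(q_n)$ we mean a locally uniform limit along a subsequence.

\begin{lemma}\label{lem:compact}
Every subsequence of $(q_n)$ has a limit point. Every limit point is admissible and, if the array is standard, satisfies (Q4).
\end{lemma}

\begin{proof}
Limit points exist by Lemma~\ref{lem:quantile} and the Arzel\`a--Ascoli theorem. By the same lemma, a limit point $q$ satisfies (Q1), (Q2) and \eqref{eq:bounds}.

For $z>0$, define $s_n(z)$ by $n\bPhi(s_n(z))=\bPhi(a_nz)$. By \eqref{eq:mills}, $s_n(z)/a_n\to\sqrt{1+z^2}$. Let $0<z<z'$, and apply Lemma~\ref{lem:reverse} with $t=a_nq_n(z)$ and $\lambda=q_n(z')/q_n(z)$. This gives $\bPhi(s_n(z'))\ge\bPhi(\lambda s_n(z))$, that is, $s_n(z')\le\lambda s_n(z)$. In the limit,
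\[
\frac{\sqrt{1+z'^2}}{\sqrt{1+z^2}}\le\frac{q(z')}{q(z)},
\]
which is (Q3) on $(0,\infty)$.

For a standard array, $\PP(M_n>t)/\bPhi(t)=\EE[G_n(\xi)\mid\xi>t]$ is nondecreasing in $t$ by Lemma~\ref{lem:density}. Hence
\[
\frac1{\log n}\log\frac{\bPhi(a_nz)}{\bPhi(a_nq_n(z))}
\]
is nondecreasing in $z$. For $z>0$ it tends to $q(z)^2-z^2$ along the subsequence, by \eqref{eq:mills}. This is (Q4) on $(0,\infty)$. Both properties extend to $z=0$ by continuity.
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that $q_n\to q$ locally uniformly along a subsequence. Along this subsequence, $(Z_n)$ has profile $q$ and satisfies the ordinary large deviation principle with speed $\log n$ and good rate function $I_q$.
\end{lemma}

\begin{proof}
Put $\psi_n=2(q_n-b_n/a_n)$ and $\psi=2(q-1)$. Then $\psi_n\to\psi$ locally uniformly, and $Z_n$ has the law of $\psi_n(\xi/a_n)$. Thus
\begin{equation}\label{eq:repr}
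\PP(Z_n\in A)=\frac{a_n}{\sqrt{2\pi}}\int_{\psi_n^{-1}(A)}n^{-z^2}\,dz.
\end{equation}
For $r\ge0$, set
\[
D_r=[\psi(-r),\psi(r)]=\{I_q\le r^2\},\qquad D_{n,r}=[\psi_n(-r),\psi_n(r)].
\]
The level sets of $I_q$ are therefore compact, and
\begin{equation}\label{eq:outside}
\PP(Z_n\notin D_{n,r})=\PP(|\xi|>a_nr)\le2n^{-r^2}.
\end{equation}

Let $A\subset[x_q,\infty)$ be a Borel set. If $|A|=0$, both sides of \eqref{eq:sharp} equal $-\infty$. Assume that $|A|>0$, so that $\iota=\essinf_AI_q$ is finite.

For the lower bound, take $r>\sqrt\iota$. Then $|A\cap D_{n,r}|\to|A\cap D_r|>0$. The map $\psi_n$ is $2$-Lipschitz and sends $\psi_n^{-1}(A)\cap[-r,r]$ onto $A\cap D_{n,r}$. So the former set has measure at least $\frac12|A\cap D_{n,r}|$. By \eqref{eq:repr}, $\PP(Z_n\in A)\ge n^{-r^2}$ for large $n$. Now let $r\downarrow\sqrt\iota$.

For the upper bound we may assume that $\iota>0$. Take $0<r<r'<\sqrt\iota$, so that $|A\cap D_{r'}|=0$. Since $q$ is positive on $(0,\infty)$, (Q3) gives $\psi(r)<\psi(r')$. On the left, either $\psi(-r')<\psi(-r)$, or the convex nondecreasing function $\psi$ is constant on $(-\infty,-r]$, in which case $\psi(-r')=x_q$. In both cases,
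\[
D_{n,r}\cap[x_q,\infty)\subset D_{r'}\qquad\text{for large }n.
\]
Hence $|A\cap D_{n,r}|=0$. As $Z_n$ has a density, \eqref{eq:outside} gives $\PP(Z_n\in A)\le2n^{-r^2}$. Letting $r\uparrow\sqrt\iota$ proves \eqref{eq:sharp}.

Next, let $B\subset\RR$ be closed and $r^2<\inf_BI_q$. Then $B$ is disjoint from the compact set $D_r$, and hence from $D_{n,r}$ for large $n$. So \eqref{eq:outside} gives the large deviation upper bound, which includes \eqref{eq:left}. Finally, if $O$ is open and $\psi(z)\in O$, then $\psi_n^{-1}(O)$ contains a fixed neighborhood of $z$ for large $n$. By \eqref{eq:repr}, $\PP(Z_n\in O)\ge n^{-z^2+o(1)}$, which is the large deviation lower bound.
\end{proof}

We will identify limit points by means of the following criteria.

\begin{lemma}\label{lem:identify}
Let $q$ be a limit point of $(q_n)$, let $s\ge0$, and let $c,u\in\RR$.
\begin{itemize}
\item[(a)] Suppose that, for all $\varepsilon,C>0$ and all large $n$, there is a centered normal variable $T$ of variance $s^2$ with $\PP(M_n<T+(c-\varepsilon)a_n)\le n^{-C}$. Then $q(z)\ge sz+c$ for all $z\in\RR$.
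\item[(b)] If $z<0$ and $\PP(M_n\le ua_n)\ge\frac12\Phi(a_nz)$ for large $n$, then $q(z)\le u$.
\item[(c)] If $z>0$ and $\PP(M_n>ua_n)\le n^{-z^2+o(1)}$, then $q(z)\le u$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z'<z$. In (a), take $C>\max\{z^2,z'^2\}$. For large $n$,
\[
\PP\bigl(M_n<(sz'+c-\varepsilon)a_n\bigr)\le\Phi(a_nz')+n^{-C}<\Phi(a_nz),
\]
so $q_n(z)\ge sz'+c-\varepsilon$. In (b), and in (c) with $z'>0$, the hypothesis gives $\PP(M_n\le ua_n)>\Phi(a_nz')$ for large $n$, so $q_n(z')\le u$. Pass to the limit along the subsequence, and then let $z'\uparrow z$ and $\varepsilon\downarrow0$.
\end{proof}

For the converse part of Theorem~\ref{thm:main}, we will attach a block of equicorrelated variables to each of countably many tangent lines of $q$. The next lemma ensures that no block makes the upper tail too heavy.

\begin{lemma}\label{lem:tangent}
Let $q$ be admissible. Then $z\le q(z)\le\sqrt{1+z_+^2}$ for all $z$. If $z\mapsto sz+c$ is the tangent line of $q$ at a point of differentiability, then $s\ge0$, and there are $\tau\ge0$ and $\alpha\in[0,1]$ such that $c=\tau\sqrt\alpha$, $0<s^2+\tau^2\le1$, and
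\begin{equation}\label{eq:block}
sw+\tau\sqrt{\alpha+z^2-w^2}\le q(z)\qquad\text{whenever }|w|\le z.
\end{equation}
If $q$ satisfies (Q4), one can take $s^2+\tau^2=1$.
\end{lemma}

\begin{proof}
By (Q1), the slopes of $q$ lie in $[0,1]$. By (Q2), $q(z)/z$ is nonincreasing on $(0,\infty)$, and its limit is $1$. So $q(z)\ge z$ for $z>0$, and then for all $z$ by the bound on the slopes. The upper bound on $q$ follows from (Q1) and (Q3).

Let $z_0$ be the point of tangency. The function $\lambda\mapsto\lambda q(z_0)-q(\lambda z_0)$ vanishes at $\lambda=1$, where its derivative is $c$. So $c\ge0$ by (Q2). If $c=0$, take $\alpha=0$ and $\tau=\sqrt{1-s^2}$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:block} is then at most $z\le q(z)$.

Let $c>0$. Evaluating $sz+c\le\sqrt{1+z^2}$ at $z=s/c$ gives $s^2+c^2\le1$. Choose
\[
(\tau,\alpha)=
\begin{cases}
\bigl(\sqrt{1-s^2},\ c^2/(1-s^2)\bigr)&\text{if (Q4) holds},\\
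(c,\ 1)&\text{otherwise}.
\end{cases}
\]
Only \eqref{eq:block} remains to be checked. Put $v=\sqrt{s^2+\tau^2}$ and $z_*=s\sqrt\alpha/\tau$.

The left side of \eqref{eq:block} is concave in $w$, and its derivative at $w=z$ is $s-\tau z/\sqrt\alpha$. If $z\le z_*$, this derivative is nonnegative. The maximum over $w$ is then attained at $w=z$, and it equals $sz+c\le q(z)$.

If $z\ge z_*$, the Cauchy--Schwarz inequality bounds the left side by $v\sqrt{\alpha+z^2}$. We have
\[
q(z_*)\ge sz_*+c=v\sqrt{\alpha+z_*^2}.
\]
The inequality $q(z)\ge v\sqrt{\alpha+z^2}$ persists for $z\ge z_*$. This follows from (Q4) for the first choice of parameters, where $v=1$, and from (Q3) for the second, where $\alpha=1$.
\end{proof}

We can now prove the four theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemmas~\ref{lem:compact} and~\ref{lem:transfer}.

For (c), let $q$ be any limit point of $(q_n)$. By Lemma~\ref{lem:transfer} and the uniqueness of lower semicontinuous rate functions \cite[Lemma~4.1.4]{dz}, $I_q=J$. Statements \eqref{eq:sharp} and \eqref{eq:left} involve $q$ only through $I_q$. So every subsequence has a further subsequence along which they hold with the same limits. They therefore hold along the full sequence.

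For (b), take a dense sequence of points of differentiability of $q$. Let $s_kz+c_k$ be the tangent lines at these points, and let $\tau_k,\alpha_k$ be given by Lemma~\ref{lem:tangent}. The slopes are bounded, so $q(z)=\sup_k(s_kz+c_k)$ for all $z$. Put
\[
k_n=\bigl\lfloor\sqrt{\log n}\bigr\rfloor,\qquad N_{n,k}=\Bigl\lceil\frac{n^{\alpha_k}}{\log n}+\log n\Bigr\rceil.
\]
For large $n$ we have $\sum_{k\le k_n}N_{n,k}<n$, and $N_{n,k}\le3n^{\alpha_k}\log n$ for all $k$. Let $\xi$ and $Y_{k,i}$, $k,i\ge1$, be independent standard normal variables. The $n$-th row of the array consists of
\[
s_k\xi+\tau_kY_{k,i},\qquad k\le k_n,\quad i\le N_{n,k},
\]
with all remaining coordinates equal to $\xi$. For the finitely many smaller $n$, let all coordinates equal $\xi$. This is an array, and it is standard if (Q4) holds. Let $\tilde q$ be a limit point of the associated functions $q_n$. By Lemmas~\ref{lem:compact} and~\ref{lem:transfer}, it suffices to prove that $\tilde q=q$.

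Write $Y_k^*=\max_{i\le N_{n,k}}Y_{k,i}$. For fixed $k$ and large $n$ we have $M_n\ge s_k\xi+\tau_kY_k^*$. By \eqref{eq:iidlow} and Lemma~\ref{lem:identify}(a), $\tilde q(z)\ge s_kz+c_k$ for all $z$. Hence $\tilde q\ge q$.

For the reverse inequality, let
\[
W=\max_{k\le k_n}\bigl((Y_k^*)_+^2-\alpha_ka_n^2\bigr)_+.
\]
This variable is independent of $\xi$, and $Y_k^*\le\sqrt{\alpha_ka_n^2+W}$ for $k\le k_n$. For $y\ge0$,
\begin{equation}\label{eq:W}
\PP(W>y)\le\sum_{k\le k_n}N_{n,k}\,e^{-(\alpha_ka_n^2+y)/2}\le3(\log n)^{3/2}e^{-y/2}.
\end{equation}

Let $z<0$ and $\varepsilon>0$. On the event $\{\xi\le a_nz,\ W\le\varepsilon^2a_n^2\}$ we have
\[
\frac{M_n}{a_n}\le\max\Bigl\{z,\ \sup_k(s_kz+c_k+\varepsilon)\Bigr\}\le q(z)+\varepsilon.
\]
By \eqref{eq:W}, this event has probability at least $\frac12\Phi(a_nz)$ for large $n$. Since $\varepsilon$ is arbitrary, Lemma~\ref{lem:identify}(b) gives $\tilde q(z)\le q(z)$.

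Let $z>0$. On the event $\{\xi^2+W\le a_n^2z^2\}$ we have $\xi\le a_nz\le a_nq(z)$. Together with \eqref{eq:block} for $w=\xi/a_n$, this gives $M_n\le a_nq(z)$. For $0<\theta<1$, \eqref{eq:W} implies $\EE e^{\theta W/2}=O((\log n)^{3/2})$. Therefore
\[
\PP\bigl(M_n>a_nq(z)\bigr)\le n^{-\theta z^2}\,\EE e^{\theta\xi^2/2}\,\EE e^{\theta W/2}\le n^{-\theta z^2+o(1)}.
\]
Since $\theta<1$ is arbitrary, Lemma~\ref{lem:identify}(c) gives $\tilde q(z)\le q(z)$. The case $z=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
By Lemma~\ref{lem:quantile}, $|\EE M_n-a_nq_n(0)|\le\EE|\xi|\le1$. So (iii) is equivalent to $q_n(0)\to1$.

Assume (iii), and let $q$ be a limit point. Since $q(0)=1$, (Q3) and \eqref{eq:bounds} force $q(z)=\sqrt{1+z^2}$ for $z\ge0$. The right derivative of $q$ at $0$ is then zero. As $q$ is convex and nondecreasing, it is constant on $(-\infty,0]$. Thus $q_n(z)\to\sqrt{1+z_+^2}$ along the full sequence, and Lemma~\ref{lem:transfer} gives (i).

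Clearly (i) implies (ii). If (iii) fails, then some limit point has $q(0)<1$, because $q_n(0)\le1$. Choose $r>0$ with $q(r)<1$. Along the corresponding subsequence, \eqref{eq:outside} gives $\PP(Z_n\ge0)\le2n^{-r^2}$ for large $n$. Hence (ii) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
By decomposing $\mu$, we may assume that
\[
X_k=\sqrt{\rho_0}\,\zeta+U_k+mV_k,
\]
where $\zeta$, $U$ and $V$ are independent and centered Gaussian. Here $\zeta$ is standard normal, $U$ is stationary with spectral measure $\nu$ formed by the atoms of $\mu$ other than $0$, and $V$ is stationary with unit variance and correlations tending to zero. If $m=0$, take $V$ to be i.i.d. We first record one property of $V$ and one of $U$.

Given $\beta,C>0$ and $0<\varepsilon<1$, for all large $n$ we have
\begin{equation}\label{eq:V}
\PP\Bigl(\max_{k\in S}V_k\le(1-\varepsilon)a_n\Bigr)\le n^{-C}\quad\text{for all }S\subset\{1,\dots,n\}\text{ with }\#S\ge\beta n.
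\end{equation}
To see this, choose $\eta>0$ with $\sqrt{1-\eta}>1-\varepsilon/2$ and $\varepsilon^2/(4\eta)>C$. Then choose $L$ so that the correlations of $V$ are at most $\eta$ at all lags of at least $L$. The set $S$ contains $N_n=\lceil\beta n/L\rceil$ points at mutual distances of at least $L$. Slepian's inequality \cite{slepian} states that the distribution function of the maximum of standard jointly Gaussian variables is nondecreasing in each correlation. So the probability in \eqref{eq:V} is at most
\[
\PP\bigl(\sqrt\eta\,\xi+\sqrt{1-\eta}\,Y^*\le(1-\varepsilon)a_n\bigr)\le n^{-\varepsilon^2/(4\eta)}+\PP\bigl(\sqrt{1-\eta}\,Y^*\le(1-\tfrac\varepsilon2)a_n\bigr),
\]
where $Y^*$ is as in \eqref{eq:iidlow} and is independent of $\xi$. Now \eqref{eq:V} follows from \eqref{eq:iidlow} with $\alpha=1$.

Next, for each $\eta>0$, the integers split into finitely many classes such that
\[
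\EE(U_j-U_k)^2=\int|e^{ij\theta}-e^{ik\theta}|^2\,\nu(d\theta)\le\eta
\]
whenever $j$ and $k$ lie in the same class. Indeed, take atoms $\theta_1,\dots,\theta_d$ that carry all but at most $\eta/8$ of the mass of $\nu$. Cut the $d$-dimensional torus into finitely many small cells, and classify $k$ by the cell containing $(e^{ik\theta_1},\dots,e^{ik\theta_d})$. If $j$ and the elements of $S\subset\{1,\dots,n\}$ lie in one class, then
\begin{equation}\label{eq:U}
\PP\Bigl(\max_{k\in S}|U_k-U_j|>\varepsilon a_n\Bigr)\le2n^{1-\varepsilon^2/\eta}.
\end{equation}
Taking $\eta<\varepsilon^2$ and a fixed $j$ in each class shows that $\max_{k\le n}|U_k|/a_n\to0$ in probability.

Let $q$ be a limit point of $(q_n)$. We claim that
\begin{equation}\label{eq:lines}
q(z)\ge m+\sqrt\rho\,z\quad\text{and}\quad q(z)\ge m+\sqrt{\rho_0}\,z\qquad\text{for all }z\in\RR.
\end{equation}
Fix $C>0$ and $0<\varepsilon<1$, and choose $\eta>0$ with $\varepsilon^2/\eta>C+2$.

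For the first inequality, let $S$ be the largest intersection of a class with $\{1,\dots,n\}$, and let $j\in S$. By \eqref{eq:U}, and by \eqref{eq:V} with $C+1$ in place of $C$,
\[
M_n\ge\sqrt{\rho_0}\,\zeta+U_j+(m-2\varepsilon)a_n
\]
outside an event of probability at most $n^{-C}$, for large $n$. The variable $\sqrt{\rho_0}\,\zeta+U_j$ has variance $\rho$, so Lemma~\ref{lem:identify}(a) applies.

For the second inequality, note that the average of $L$ consecutive terms of $U$ has variance $\int|L^{-1}\sum_{k=1}^Le^{ik\theta}|^2\,\nu(d\theta)$. This tends to zero as $L\to\infty$, because $\nu(\{0\})=0$. Fix $L$ for which it is at most $\eta$, and take $\lfloor n/L\rfloor$ disjoint intervals of length $L$ in $\{1,\dots,n\}$. Let $S$ consist of the first maximizer of $U$ in each interval. A maximum is at least the average, so
\[
\PP\Bigl(\min_{k\in S}U_k<-\varepsilon a_n\Bigr)\le n^{1-\varepsilon^2/\eta}.
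\]
The set $S$ is independent of $V$, so \eqref{eq:V} applies conditionally on $U$. For large $n$ we obtain $M_n\ge\sqrt{\rho_0}\,\zeta+(m-2\varepsilon)a_n$ outside an event of probability at most $n^{-C}$. Lemma~\ref{lem:identify}(a) completes the proof of \eqref{eq:lines}.

We turn to the upper bounds. The event $\{\max_{k\le n}(U_k+mV_k)\le(m+\varepsilon)a_n\}$ is independent of $\zeta$, and its probability tends to one. Intersect it with $\{\zeta\le a_nz\}$, where $z<0$, and apply Lemma~\ref{lem:identify}(b). Together with \eqref{eq:lines} and continuity, this gives
\[
q(z)=m+\sqrt{\rho_0}\,z\qquad\text{for }z\le0.
\]
If $m=0$, then \eqref{eq:lines} and the Lipschitz bound give $q(z)=z$ for $z\ge0$. If $m>0$, put $z_*=\sqrt\rho/m$. Then $m+\sqrt\rho\,z_*=1/m=\sqrt{1+z_*^2}$, so $q(z_*)=1/m$ by \eqref{eq:lines} and \eqref{eq:bounds}. Convexity and \eqref{eq:lines} give $q(z)=m+\sqrt\rho\,z$ on $[0,z_*]$. Property (Q3) and \eqref{eq:bounds} give $q(z)=\sqrt{1+z^2}$ on $[z_*,\infty)$.

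The limit point is therefore unique, and Lemma~\ref{lem:transfer} applies to the full sequence. Inverting $q$ gives the stated formula for $I_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We first show that the function $G_n$ of Lemma~\ref{lem:density} satisfies
\begin{equation}\label{eq:G}
\Bigl|\frac{G_n(t)}n-\Phi(t)^{n-1}\Bigr|\le2\sqrt{\delta_n},\qquad t\in\RR.
\end{equation}
Use the variable $y=n\bPhi(t)\in(0,n)$, and put
\[
\kappa(y)=\frac{G_n(t)}n,\qquad\kappa^*(y)=\Phi(t)^{n-1}=\Bigl(1-\frac yn\Bigr)^{n-1}.
\]
Then $\PP(M_n>t)=\int_0^y\kappa$, and the same identity holds with $\kappa^*$ in the independent case. So the integral of $\kappa-\kappa^*$ over any subinterval of $(0,n)$ has absolute value at most $2\delta_n$. The function $\kappa$ is nonincreasing with values in $[0,1]$. The function $\kappa^*$ is $1$-Lipschitz, with $\kappa^*(0)=1$ and $\kappa^*(n)=0$.

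Suppose that $d=\kappa(y)-\kappa^*(y)>0$. Then $d\le1-\kappa^*(y)\le y$, and $(\kappa-\kappa^*)(y-h)\ge d-h$ for $0\le h<d$. Integration gives $d^2/2\le2\delta_n$. If instead $d=\kappa^*(y)-\kappa(y)>0$, then $d\le\kappa^*(y)\le n-y$, and $(\kappa^*-\kappa)(y+h)\ge d-h$ for $0\le h<d$. Again $d^2/2\le2\delta_n$. This proves \eqref{eq:G}.

Let $f_n$ and $f_n^*$ be the resulting densities of $Z_n$ and $Z_n^*$, and write $t=b_n+a_nx/2$. For $x\ge-K/\log n$ we have $t\ge b_n-K/a_n$, so \eqref{eq:G} gives
\begin{equation}\label{eq:ratio}
\Bigl|\frac{f_n(x)}{f_n^*(x)}-1\Bigr|\le\frac{2\sqrt{\delta_n}}{\Phi(b_n-K/a_n)^{n-1}}.
\end{equation}
The denominator does not depend on the array and tends to $\Lambda(-K)>0$. Since $\Lambda(0)>1/3$, the case $K=0$ proves \eqref{eq:relative}.

We next compare $f_n^*(x)=\frac12a_nn\phi(t)\Phi(t)^{n-1}$ with $p_n(x)$. The definition of $b_n$ gives
\[
n\phi(b_n)=(1+o(1))\,a_n,\qquad\frac{\phi(t)}{\phi(b_n)}=e^{-a_nb_nx/2-a_n^2x^2/8}=(4\pi\log n)^{x/4}\,n^{-x-x^2/4}.
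\]
Since $\Lambda$ is continuous, the Gumbel convergence for independent variables is uniform. Hence $\Phi(t)^{n-1}=\exp(-n^{-x})+o(1)$ uniformly in $x\ge-K/\log n$. On this range $\exp(-n^{-x})\ge\Lambda(-K)$, so the error can be written as a factor $1+o(1)$. Therefore $f_n^*=(1+o(1))p_n$ uniformly on $[-K/\log n,\infty)$, and $Z_n^*$ satisfies \eqref{eq:exact}.

If the array satisfies \eqref{eq:gumbel}, then $\delta_n\to0$, and \eqref{eq:exact} follows from \eqref{eq:ratio}. Conversely, assume \eqref{eq:exact} for every $K$, and take $A=(y/\log n,\infty)$ with $y\in\RR$ fixed. Then
\[
\PP\bigl(a_n(M_n-b_n)>y\bigr)=\PP(Z_n\in A)=(1+o(1))\,\PP(Z_n^*\in A)\longrightarrow1-\Lambda(y),
\]
which is \eqref{eq:gumbel}.
\end{proof}

\begin{remark}
The formulation of \eqref{eq:sharp} through an essential infimum is taken from Zapata \cite{zapata}, who has also treated independent heavy-tailed variables \cite{zapata2}. For other results on large deviations of maxima of independent samples, see \cite{dhl,gm} and, for bivariate Gaussian samples, \cite{vh}. For general Gaussian vectors, Ding, Eldan and Zhai \cite{dez} improved the exponent in the concentration inequality when $\EE M_n$ is of order $\sqrt{\log n}$. Their estimate is an upper bound and does not identify a rate function.

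The concavity of $\Phi^{-1}\circ F$ in Lemma~\ref{lem:quantile} is classical. It characterizes the laws of Gaussian suprema when neither the means nor the number of variables is restricted; see Bobkov \cite{bobkov}. Paouris and Valettas \cite{pv} used it to bound lower tails, and Makarychev and Makarychev \cite{mm} combined it with the union bound. Theorem~\ref{thm:main} identifies the further constraints that centering, the number of variables and equal variances impose at the large deviation scale, and it shows that there are no others. The closest result to Lemma~\ref{lem:reverse} that we know is Vijaykumar's bound $4(\log n)/t$ for the density of $M_n$ at $t>0$, valid for $n\ge3$ \cite{vijaykumar}. That bound is also independent of the covariance, and it is proved by a Gaussian surface area argument.
\end{remark}

\end{document}
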